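# Global Solution of Resource-Limited Estimation and Control in Finite-State Environments and Its Applications to Dissipation and Memory Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Organisms estimate and control their surroundings with memories that are low-dimensional, noisy, and costly. Tottori and Kobayashi formulated this task as an optimal control problem, but the problem is nonconvex and their optimality conditions are only necessary. We solve its steady-state version globally for finite-state environments with linearly independent observation laws. The memory is an autonomous Langevin system in a freely chosen energy landscape, and it pays either a quadratic control cost or the heat it dissipates. The optimal cost equals the value of a convex transport problem on the simplex of posterior probabilities, whose dual is a Bellman inequality with a Riccati-type constraint. Three memory variables approach this value for every such environment, whatever its number of states, while two variables fail for some environments. For estimation problems, we determine the largest ratio of learning rate to heat that a given sensor permits, and we solve the two-state case explicitly. We also exhibit problems in which the environment obeys detailed balance but every nearly optimal memory carries a circulating current.

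## I. Introduction

A Bayesian filter stores a posterior probability exactly and updates it for free. A cell can do neither. Tottori and Kobayashi therefore replaced the filter by a memory with finitely many variables, intrinsic noise, and a control cost [1]. In linear-Gaussian models, they found transitions between memoryless and memory-based strategies [1,2], which they later analyzed within the class of linear strategies [3]. Their theory raises three general questions.

The first question is what replaces the Bellman equation. Without resource limitations, a partially observed problem reduces to dynamic programming over posteriors [4]. With them, the agent must signal to its future self through noise, as in Witsenhausen's problem [5]. The minimum principle of Ref. [1] then has non-optimal solutions and does not certify a global optimum.

The second question is how many memory variables are needed. Reference [1] asks how a high-dimensional environment should be compressed into a low-dimensional memory, and whether dynamical patterns such as oscillations are useful for this purpose.

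The third question is how the optimum is related to the information bottleneck [6] and to thermodynamics, a connection that Ref. [1] lists as unresolved. The heat dissipated by a sensor is at least its learning rate [7,8]. Further inequalities constrain efficiency and accuracy [9–11], but they do not give the least cost of a prescribed task over all memories.

We answer these questions for finite-state environments with linearly independent observation laws and for time-independent strategies. The memory may move in any static energy landscape at no charge, since a conservative force does no net work in a steady state.

Our main result identifies the optimal cost with that of a network whose nodes are posterior probabilities, and supplies a dual certificate valid in every memory dimension. Three memory variables suffice to approach this cost, and three is the smallest number that always does. The same formula gives the sharp exchange rate between information and heat. It also shows when that rate determines the optimal cost and gives problems in which it does not.

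Several tools come from other fields. The duality follows the pattern of Beckmann's transport problem and of optimal conductivity design [12,13]. The use of three dimensions to imitate arbitrary graphs is familiar from spectral geometry and homogenization [14,15]. Convex envelopes over posteriors are standard in information economics [16]. Our obstruction in two dimensions uses a covering theorem for planar spaces [17,18], in the spirit of the diffusive bound for random walks in planar metrics [19]. The contribution here is the exact reduction of the noisy-memory problem to these structures, together with its consequences.

Section II formulates the problem and states its solution. Sections III and IV apply it to dissipation and memory capacity, and Sec. V discusses its scope. Appendices A–D prove the main theorem. Appendices E and F prove the applications.

## II. Global Theory for Estimation and Control with Resource Limitations

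### A. Problem Formulation

The environmental state $x_t$ belongs to a set $X$ of $n\ge2$ elements. It jumps with generator $R(u)$, where the action $u$ belongs to a compact metric space. Both $R(u)$ and the running loss $f(x,u)$ are continuous in $u$.

As in Ref. [1], an observation $y_t$ is drawn afresh at every instant. Its density is $O_{x_t}(y)$ with respect to a $\sigma$-finite measure $dy$. Throughout the paper we assume:

- **(H1)** For some action $u_0$, the generator $R(u_0)$ is irreducible. Its stationary law is denoted by $\pi^\circ$.
- **(H2)** The $n$ densities $O_x$ are linearly independent.

For example, the Gaussian sensor $y\sim\mathcal N(x,E)$ satisfies (H2) on every finite set of positions.

The memory $z_t\in\mathbb R^d$ and the action obey

$$
dz_t=\big[-\nabla U(z_t)+v(y_t,z_t)\big]dt+\sqrt F\,d\xi_t,\qquad u_t=u(y_t,z_t), \tag{1}
$$

where $\xi_t$ is a standard Wiener process. A strategy is a triple $(U,u,v)$. Rescaling $z$ sets $F=2$ and turns the weight $M$ of the memory cost into $\kappa=MF/2>0$. We use these units.

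A bar denotes averaging over the observation given the state:

$$
\bar v_x=\int v\,O_x\,dy,\qquad \bar f_x=\int f(x,u)\,O_x\,dy,\qquad \bar R_{xx'}=\int R_{xx'}(u)\,O_x\,dy .
$$

Write the stationary density of $(x,z)$ as $p_x(z)=m(z)\pi_x(z)$. Here $m$ is the density of the memory and $\pi(z)$ is the posterior given the memory. The stationary Fokker–Planck equation is

$$
\operatorname{div}j_x=m\,(\bar R^\top\pi)_x,\qquad j_x:=(\bar v_x-\nabla U)p_x-\nabla p_x . \tag{2}
$$

A strategy, together with a weak probability solution of Eq. (2), is *admissible* if:

- $u$ and $v$ are measurable, $U$ is locally Lipschitz, and each $\bar v_x$ is locally bounded;
- each $p_x$ is positive, continuous, and in $W^{1,2}_{\rm loc}$;
- $\mathbb E|v|^2$ and $\mathbb E|\nabla\log p_x|^2$ are finite, and $\nabla U$ and all $\bar v_x$ lie in $L^2(m)$.

All expectations refer to the steady state. We consider two memory costs:

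$$
W_0:=\mathbb E|v|^2,\qquad W_1:=\mathbb E\big[v\cdot(v-\nabla U-\nabla\log p_x)\big]. \tag{3}
$$

The first is the control cost of Ref. [1]. The second is the mean power of the force $v$, that is, the heat released by the memory per unit time in units of $k_BT$ [20]. It depends only on the total force $v-\nabla U$ (Appendix A), so for this cost the landscape is not an additional freedom.

Fix $\theta\in\{0,1\}$. The objective and its optimal value are

$$
J:=\mathbb E[f(x,u)]+\kappa W_\theta,\qquad J_d^*:=\inf J, \tag{4}
$$

where the infimum runs over admissible strategies with $d$ memory variables.

### B. Belief Networks

Let $\Delta$ be the set of strictly positive probability vectors on $X$, and let $\mathbb R^n_0$ be the space of vectors with zero sum. For $\pi\in\Delta$, put $\Pi=\operatorname{diag}\pi$ and $O_\pi=\sum_x\pi_xO_x$. The sensor enters the memory cost through the matrix

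$$
(C_\pi)_{xx'}:=\int\frac{\pi_xO_x\,\pi_{x'}O_{x'}}{O_\pi}\,dy . \tag{5}
$$

This is the second moment of the posterior after one Bayesian update. It satisfies $0\prec C_\pi\preceq\Pi$. For $a\in\mathbb R^n$ and $\sigma\in\mathbb R^n_0$, define

$$
|a|_\pi^2=a^\top C_\pi^{-1}a,\qquad [\sigma]_\pi^2=\sigma^\top(C_\pi^{-1}-\theta\Pi^{-1})\sigma,\qquad \Gamma_\pi=2C_\pi^{-1}-\theta\Pi^{-1},
$$

$$
L_\pi(a,\sigma):=2|a|_\pi[\sigma]_\pi+a^\top\Gamma_\pi\sigma . \tag{6}
$$

The price of carrying a flux $a$ from $\pi$ to $\pi'$ is

$$
\Lambda(a;\pi,\pi'):=\int_0^1L_{\pi+s(\pi'-\pi)}(a,\pi'-\pi)\,ds .
$$

A *belief network* has finitely many nodes. Node $i$ carries a mass $m_i\ge0$, a posterior $\pi_i\in\Delta$, and a decision rule $u_i(y)$, with averages $\bar f_i$ and $\bar R_i$. The masses sum to one. The nodes exchange fluxes $j_{ii'}=-j_{i'i}\in\mathbb R^n$ that satisfy Kirchhoff's law

$$
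\sum_{i'}j_{ii'}=m_i\bar R_i^\top\pi_i . \tag{7}
$$

Define

$$
J^*:=\inf_{\text{networks}}\Big[\sum_im_i\,\pi_i\cdot\bar f_i+\kappa\sum_{i<i'}\Lambda(j_{ii'};\pi_i,\pi_{i'})\Big]. \tag{8}
$$

For any fixed list of candidate nodes, this is a convex program in the masses and fluxes.

### C. Optimal Solution

For $\pi\in\Delta$ and $w\in\mathbb R^n$, let

$$
H(\pi,w):=\min_{u(\cdot)}\pi\cdot(\bar f+\bar Rw)
=\mathbb E_{y}\Big[\min_u\mathbb E\big[f(x,u)+(R(u)w)_x\,\big|\,y\big]\Big],
$$

where $x\sim\pi$. This is the minimized conditional expected Hamiltonian of the *memoryless* problem in Ref. [1].

A locally Lipschitz map $w:\Delta\to\mathbb R^n$ is a *certificate* if, for almost every $\pi$ and every $\sigma\in\mathbb R_0^n$, the derivative $w'=Dw(\pi)\sigma$ satisfies the Riccati-type inequality

$$
(w'-\theta\kappa\Pi^{-1}\sigma)^\top C_\pi\,(w'-\theta\kappa\Pi^{-1}\sigma)+4\kappa\,w'\cdot\sigma\le0 . \tag{9}
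$$

**Theorem 1.** *Under (H1) and (H2), for either memory cost,*

$$
J^*=\max_{w\ \mathrm{certificate}}\ \inf_{\pi\in\Delta}H(\pi,w(\pi)). \tag{10}
$$

*Moreover, $J_d^*\ge J^*$ for every $d\ge1$, and $J_d^*=J^*$ for every $d\ge3$.*

Thus every network gives an achievable cost, every certificate gives a lower bound for all memories, and there is no gap between the two. In the memories that approach $J^*$, the nodes become deep wells of $U$. The fluxes pass through narrow channels, in which the observation drives the memory.

In the Bellman equation over posteriors, $w$ would be the gradient of a scalar value function. In Eq. (10) it is a general vector field, and the noise and cost of the memory enter only through the constraint (9).

## III. Application to the Energy Cost of Information

### A. Problem Formulation

Sections III and IV concern *estimation problems*, in which $R$ does not depend on the action. Define

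$$
\ell(\pi):=\min_{u(\cdot)}\pi\cdot\bar f,\qquad h(\pi):=\sum_{x\ne x'}\pi_xR_{xx'}\log\frac{\pi_x}{\pi_{x'}} .
$$

The function $\ell$ is the Bayes risk. The mean $\dot I:=\mathbb E\,h(\pi(z))$ is the learning rate [7], the rate at which the memory replaces information destroyed by environmental change.

The squared maximal correlation of the sensor is

$$
\rho_\pi^2:=\max_{g\ne0,\ \pi\cdot g=0}\frac{g^\top C_\pi g}{g^\top\Pi g},\qquad \rho^2:=\sup_{\pi\in\Delta}\rho_\pi^2 .
$$

A useful example is the *erasure sensor*, which reports $x$ with probability $q\in(0,1)$ and a blank otherwise. It has $C_\pi=q\Pi+(1-q)\pi\pi^\top$ and $\rho_\pi^2=q$. We write

$$
\tau(q):=\sqrt{1-\theta q},\qquad K(q):=\frac{(1+\tau(q))^2}{q}. \tag{11}
$$

### B. Maximal Efficiency of Learning

**Theorem 2.** *In an estimation problem, every admissible strategy satisfies $W_\theta\ge K(\rho^2)\dot I$. In particular, the learning rate and the heat satisfy*

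$$
\dot I\le\frac{1-\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}\;W_1 . \tag{12}
$$

*For every sensor satisfying (H2), the constant is optimal. It is approached by one-variable memories in suitable environments.*

The second law gives only $\dot I\le W_1$ [7,8]. The factor in Eq. (12) has the form of the Kedem–Caplan efficiency of a linear energy converter [21], with the maximal correlation as the degree of coupling. No linear-response assumption is made here.

Since $\mathbb E\pi(z)=\pi^\circ$, Theorems 1 and 2 imply a bound of information-bottleneck type:

$$
J^*\ge J_{\rm info}:=\operatorname{conv}\big(\ell+\kappa K(\rho^2)h\big)(\pi^\circ), \tag{13}
$$

where $\operatorname{conv}$ denotes the convex envelope on $\Delta$.

### C. Optimal Solution for a Single Relaxation Rate

An environment has a *single relaxation rate* if $R^\top\pi=\gamma(\pi^\circ-\pi)$ on $\Delta$ for some $\gamma>0$. Every two-state environment is of this kind.

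**Theorem 3.** *Consider an estimation problem with a single relaxation rate. Suppose that $n=2$ or that the sensor is an erasure sensor. Then*

$$
J^*=\operatorname{conv}(\ell+\kappa\Psi)(\pi^\circ),\qquad
\Psi(\pi):=\gamma\int_0^1K(\rho_{\pi^s}^2)\sum_x\frac{(\pi_x-\pi_x^\circ)^2}{\pi^s_x}\,ds, \tag{14}
$$

*where $\pi^s=\pi^\circ+s(\pi-\pi^\circ)$. This value is approached by networks with at most $n$ nodes of positive mass. If $n=2$, then $J_1^*=J^*$. For the erasure sensor, $J_2^*=J^*=J_{\rm info}$.*

For a binary environment, therefore, no memory in our class does better than the best bistable switches. Equation (14) also gives the exact phase boundary in these cases. Memory is useless precisely when $\ell+\kappa\Psi$ agrees with its convex envelope at $\pi^\circ$.

### D. Circulating Memory for Several Relaxation Rates

A strategy is *current-free* if the net probability current of its memory, $\sum_xj_x$, vanishes. One might expect such strategies to suffice when the environment obeys detailed balance. They do not.

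**Theorem 4.** *Let $R$ obey detailed balance, have positive off-diagonal rates, and not have a single relaxation rate. There is a loss with $n$ actions for which the following holds, with the erasure sensor and $\kappa=(1-q)/K(q)$.*

*(a) For every $q\in(0,1)$, we have $J^*>J_{\rm info}$.*

*(b) There is $\delta>0$ such that, for all sufficiently small $q$, every current-free admissible strategy of any dimension has $J\ge J^*+\delta$.*

In these problems, relaxation at unequal rates exerts a net torque on the useful posteriors. A circulating memory compensates for it at a lower cost than any current-free memory can.

Every admissible one-variable memory is current-free, because its current is constant and integrable. Taking $n=3$ therefore gives problems with $J_1^*>J^*$.

## IV. Application to Memory Capacity

### A. Problem Formulation

We now ask whether the three variables of Theorem 1 can be reduced to two. Let $X=\{-1,1\}^N$, with each coordinate flipping independently at rate $1/2$. The agent observes the whole vector through an erasure sensor and reports a guess $u\in X$. The loss is the number of incorrect coordinates.

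### B. Optimal Solution

**Theorem 5.** *For this problem, with any $q\in(0,1)$, any $\kappa>0$, and either memory cost,*

$$
J_3^*=N\min_{0\le s<1}\Big[\frac{(1-q)(1-s)}2+\kappa K(q)\,s\operatorname{artanh}s\Big]. \tag{15}
$$

*There is a universal constant $N_0$ such that $J_2^*>J_3^*$ whenever $N>N_0$.*

An optimal network is the $N$-dimensional cube. Its nonplanarity alone does not prove the theorem, because a planar memory could represent each posterior by many different wells. The proof excludes all such approximations.

## V. Discussion

For finite-state environments satisfying (H1) and (H2), we have reduced resource-limited estimation and control to a convex problem with an exact dual. Bayes' rule enters through the matrix $C_\pi$, and the memory cost becomes a transport cost between posteriors. The information bound (13) corresponds to one family of certificates, namely $-\kappa K(\rho^2)\log\pi$ plus constant vectors.

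The results also bear on the meaning of memory capacity. Once the landscape can be designed, variables beyond the third bring no benefit. Any further capacity limitation must come from another feature, such as the number of wells or the steepness of the landscape. Our construction bounds neither, and the optimum is in general only approached.

Several cases remain outside the theorems. They include the diffusive environments of Ref. [1], sensors violating (H2), and strategies driven by an external clock. For the control cost $W_0$ with $U$ fixed to zero, Theorem 1 gives only a lower bound. Finally, $W_1$ counts the heat of the memory and excludes the cost of producing observations.

## Appendix A: Memory Cost in Terms of Posterior and Flux

This appendix eliminates $U$ and $v$ from the memory cost.

### 1. The cheapest force with prescribed averages

Write $C_\pi=\Pi G_\pi\Pi$, where $G_\pi=\int OO^\top/O_\pi\,dy$ and $O=(O_x)_{x\in X}$. This matrix is finite and continuous on $\Delta$. By (H2),

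$$
G_\pi\succeq\int\frac{OO^\top}{\sum_xO_x}\,dy\succ0 .
$$

Hence $G_\pi^{-1}$ is bounded uniformly on $\Delta$. Jensen's inequality gives $g^\top C_\pi g=\mathbb E\big[\mathbb E[g_x|y]^2\big]\le g^\top\Pi g$.

If a scalar function $c(y)$ has averages $b_x=\int c\,O_x\,dy$, then

$$
\int c^2O_\pi\,dy\ge b^\top G_\pi^{-1}b=|\Pi b|_\pi^2 . \tag{A1}
$$

This follows by projecting $c$ onto the span of the functions $O_x/O_\pi$ in $L^2(O_\pi)$. For every $b$, equality is attained by the bounded function $c=O^\top G_\pi^{-1}b/O_\pi$.

### 2. The action

Let $j^k\in\mathbb R^n$ collect the $k$th spatial components of the fluxes, and use the same notation for other families of vector fields. Define

$$
\mathcal Q_\pi(a,\sigma):=|a|_\pi^2+a^\top\Gamma_\pi\sigma+[\sigma]_\pi^2,\qquad
\mathcal A(m,\pi,j):=\int m\sum_k\mathcal Q_\pi(j^k/m,\partial_k\pi)\,dz .
$$

The arithmetic–geometric mean inequality gives

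$$
m\,\mathcal Q_\pi(a/m,\sigma)\ge L_\pi(a,\sigma). \tag{A2}
$$

If $b$ is defined by $\Pi b^k=j^k/m+\partial_k\pi$, expansion shows that

$$
\mathcal A=\int m\sum_k\big[(b^k)^\top G_\pi^{-1}b^k-\theta\,b^k\cdot\partial_k\pi\big]dz . \tag{A3}
$$

**Lemma 1.** *Every admissible strategy has $W_\theta\ge\mathcal A(m,\pi,j)$. Equality holds if $U=-\log m$ and each component of $v$ attains equality in Eq. (A1).*

*Proof.* Put $\psi=U+\log m$, $c=v-\nabla\psi$, and $b_x=\bar v_x-\nabla\psi$. Then $j_x=m(\pi_xb_x-\nabla\pi_x)$. Since

$$
\mathbb E|\nabla\log p_x|^2=\int\frac{|\nabla m|^2}{m}+\int m\sum_x\frac{|\nabla\pi_x|^2}{\pi_x},
$$

the fields $\nabla\psi$, $b_x$, $\nabla\pi_x$, and $j_x/m$ lie in $L^2(m)$. Cutting off and mollifying test functions therefore extends Eq. (2) to

$$
\int\nabla\varphi\cdot j_x=-\int m\,\varphi\,(\bar R^\top\pi)_x \tag{A4}
$$

for every bounded $\varphi$ with $\nabla\varphi\in L^2(m)$.

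Sum over $x$, take truncations of $\psi$ as test functions, and pass to the limit. This gives $\mathbb E[c\cdot\nabla\psi]=0$. Also $\mathbb E[\nabla\psi\cdot\nabla\log\pi_x]=0$, because $\sum_x\nabla\pi_x=0$. Substituting $v=c+\nabla\psi$ into Eq. (3) yields

$$
W_\theta=\mathbb E|c|^2-\theta\int m\sum_xb_x\cdot\nabla\pi_x+(1-\theta)\,\mathbb E|\nabla\psi|^2 .
$$

Now apply Eqs. (A1) and (A3). ∎

For $\theta=1$, the last display involves $U$ and $v$ only through $v-\nabla U$.

## Appendix B: Duality for Belief Networks

This appendix proves Eq. (10).

### 1. Two-point form of a certificate

**Lemma 2.** *A map $w:\Delta\to\mathbb R^n$ is a certificate if and only if*

$$
a\cdot\big(w(\pi')-w(\pi)\big)+\kappa\Lambda(a;\pi,\pi')\ge0\quad\text{for all }a,\pi,\pi'. \tag{B1}
$$

*Every certificate satisfies $|w(\pi)|\le c_w/\min_x\pi_x$ for some constant $c_w$.*

*Proof.* By the Cauchy–Schwarz inequality, the condition

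$$
a\cdot w'+\kappa L_\pi(a,\sigma)\ge0\quad\text{for all }a \tag{B2}
$$

is equivalent to

$$
(w'+\kappa\Gamma_\pi\sigma)^\top C_\pi(w'+\kappa\Gamma_\pi\sigma)\le4\kappa^2[\sigma]_\pi^2 .
$$

Expanding this inequality gives Eq. (9). For a certificate, we can integrate Eq. (B2) along almost every segment parallel to a given direction. Continuity then gives Eq. (B1) for every segment.

Conversely, the bound on $G_\pi^{-1}$ gives $|L_\pi(a,\sigma)|\le c|a||\sigma|/(\min_x\pi_x)^2$. Hence Eq. (B1) makes $w$ locally Lipschitz, and differentiating it gives Eq. (B2) almost everywhere. The growth bound follows by applying Eq. (B1) between the uniform distribution and $\pi$, since

$$
\int_0^1\Big(\frac{1-s}{n}+s\min_x\pi_x\Big)^{-2}ds=\frac{n}{\min_x\pi_x}.\qquad ∎
$$

### 2. Derivation of the dual formula

Consider networks that need not satisfy Eq. (7). Define their *defect* by

$$
e(\pi):=\sum_{i:\,\pi_i=\pi}\Big(m_i\bar R_i^\top\pi_i-\sum_{i'}j_{ii'}\Big).
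$$

It belongs to the vector space $\mathcal D$ of finitely supported maps $\Delta\to\mathbb R^n$ with $\sum_\pi e(\pi)\in\mathbb R_0^n$. For any map $w$, summation by parts gives

$$
\begin{aligned}
\text{cost}+\sum_\pi w(\pi)\cdot e(\pi)
={}&\sum_im_i\,\pi_i\cdot\big(\bar f_i+\bar R_iw(\pi_i)\big)\\
&+\sum_{i<i'}\Big[j_{ii'}\cdot\big(w(\pi_{i'})-w(\pi_i)\big)+\kappa\Lambda(j_{ii'};\pi_i,\pi_{i'})\Big].
\end{aligned} \tag{B3}
$$

Thus $J^*\ge\inf_\pi H(\pi,w(\pi))$ for every certificate.

The map $w=-\theta\kappa\log\pi$ is a certificate because $C_\pi\preceq\Pi$. Its Hamiltonian is bounded below because $\pi_x\log(\pi_x/\pi_{x'})\ge\pi_x-\pi_{x'}$. A single node $(\pi^\circ,u_0)$ satisfies Eq. (7). Therefore $J^*$ is finite.

Let $\mathcal V(e)$ be the infimum of the cost at defect $e$. It has three properties.

1. It is convex. Take disjoint unions of networks and multiply their masses and fluxes by the convex weights.
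2. It satisfies $\mathcal V(0)=J^*$. When $e=0$, Eq. (7) can be restored by fluxes between nodes with equal posteriors, and these cost nothing.
3. For every $e\in\mathcal D$, we have $\mathcal V(\epsilon e)<\infty$ for small $|\epsilon|$. Indeed, by (H1) there is $\pi_1\in\Delta$ with $R(u_0)^\top\pi_1=\epsilon\sum_\pi e(\pi)$. Put unit mass there, and send the flux $\epsilon e(\pi)$ to a massless node at each point of the support of $e$.

It follows that $\mathcal V$ never equals $-\infty$ and that its directional derivative at zero is finite and sublinear. By the algebraic Hahn–Banach theorem, that derivative dominates a linear functional. Every linear functional on $\mathcal D$ has the form $e\mapsto-\sum_\pi w(\pi)\cdot e(\pi)$ for some map $w$. For this $w$, the expression (B3) is at least $J^*$ for every network, balanced or not.

A single node now gives $H(\pi,w(\pi))\ge J^*$ for all $\pi$. Next, add two massless nodes at $\pi$ and $\pi'$, joined by the flux $sa$, and let $s\to\infty$. This gives Eq. (B1). Hence $w$ is a certificate attaining $J^*$, which proves Eq. (10).

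## Appendix C: Lower Bound for Every Memory

This appendix proves $J_d^*\ge J^*$. Fix an admissible strategy and a certificate with $H(\pi,w(\pi))\ge J^*$ on $\Delta$.

Because $w$ may be unbounded, we first move the posterior away from the boundary. For $0<\epsilon<1$, set

$$
\pi_x^\epsilon=(1-\epsilon)\pi_x+\frac\epsilon n,\qquad
j_x^\epsilon=(1-\epsilon)j_x+\frac\epsilon n\sum_{x'}j_{x'},\qquad w^\epsilon=w\circ\pi^\epsilon .
$$

The corresponding field in Eq. (A3) is

$$
b_x^\epsilon=\frac{(1-\epsilon)\pi_xb_x+(\epsilon/n)\sum_{x'}\pi_{x'}b_{x'}}{\pi_x^\epsilon}.
$$

It is a convex combination of the fields $b_{x'}\in L^2(m)$ and tends pointwise to $b_x$. Since $G^{-1}_\pi$ is bounded and continuous, dominated convergence gives $\mathcal A(m,\pi^\epsilon,j^\epsilon)\to\mathcal A(m,\pi,j)$.

The map $w^\epsilon$ is bounded and has gradient in $L^2(m)$. Both $w^\epsilon$ and $\pi^\epsilon$ are absolutely continuous on almost every coordinate line. Differentiating Eq. (B1) along these lines gives, almost everywhere,

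$$
-j^{\epsilon,k}\cdot\partial_kw^\epsilon\le\kappa L_{\pi^\epsilon}(j^{\epsilon,k},\partial_k\pi^\epsilon).
$$

Equations (A4) and (A2) therefore imply

$$
(1-\epsilon)\int m\,w^\epsilon\cdot\bar R^\top\pi=-\int\sum_kj^{\epsilon,k}\cdot\partial_kw^\epsilon\le\kappa\,\mathcal A(m,\pi^\epsilon,j^\epsilon). \tag{C1}
$$

At each $z$, use the rule $u(\cdot,z)$ in the definition of $H(\pi^\epsilon,w^\epsilon)$. This gives

$$
J^*\le\pi^\epsilon\cdot\bar f+(1-\epsilon)\,w^\epsilon\cdot\bar R^\top\pi+\frac\epsilon n\sum_x(\bar Rw^\epsilon)_x .
$$

By the growth bound of Lemma 2, the last term is uniformly bounded and tends pointwise to zero. Integrate against $m$, apply Eq. (C1), and let $\epsilon\to0$. With Lemma 1, we obtain

$$
J^*\le\mathbb Ef+\kappa\mathcal A(m,\pi,j)\le J .
$$

## Appendix D: Realization of a Network by a Memory

A *drawing* of a network in $\mathbb R^d$ assigns distinct points $z_i$ to its nodes and straight segments to its nonzero fluxes. Segments must contain no nodes other than their endpoints and may meet only at common endpoints. For $d\ge3$, points in general position give a drawing of every network. The next lemma therefore completes the proof of Theorem 1.

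**Lemma 3.** *Suppose a belief network has a drawing in $\mathbb R^d$, and let $\eta>0$. There are admissible $d$-variable strategies, indexed by $\epsilon\to0$, such that*

$$
\mathbb Ef\to\sum_im_i\,\pi_i\cdot\bar f_i,\qquad
\limsup W_\theta\le\sum_{i<i'}\Lambda(j_{ii'};\pi_i,\pi_{i'})+\eta .
$$

*Moreover, $\mathbb E\phi(\pi)\to\sum_im_i\phi(\pi_i)$ for every continuous $\phi$ on $\Delta$.*

*Proof.* We prescribe an exact solution of Eq. (2) and then read off the strategy.

*Step 1: posterior and action.* Fix a smooth nondecreasing function $\chi$ that equals $0$ below $1/3$ and $1$ above $2/3$. On the $2\delta$-neighborhood of a segment $[z_i,z_{i'}]$, set

$$
\pi(z)=\pi_i+\chi(s)(\pi_{i'}-\pi_i),
$$

where $s$ is the axial coordinate normalized to run from $0$ to $1$. Set $\pi=\pi_i$ on the ball $B(z_i,2\delta)$. For small $\delta$, these definitions agree on overlaps.

Using a cutoff outside the $\delta$-neighborhood of the drawing, obtain a smooth map $\pi:\mathbb R^d\to\Delta$ equal to $\pi^\circ$ outside a compact set. Arrange also that $\pi$ takes constant values $\pi^{(l)}$ on finitely many auxiliary balls away from the drawing, where the vectors $R(u_0)^\top\pi^{(l)}$ positively span $\mathbb R_0^n$. This is possible by (H1).

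Use the rule $u_i$ on $B(z_i,\delta)$ and the action $u_0$ elsewhere. The source $S(z):=\bar R(z)^\top\pi(z)\in\mathbb R^n_0$ is bounded and compactly supported.

*Step 2: flux.* Let $\nu$ be a smooth probability density supported in $B(0,\delta)$. Put $m^0=\sum_im_i\nu(\cdot-z_i)$. On each segment, place the line measure with density $j_{ii'}\otimes t$, where $t$ is the unit vector from $z_i$ to $z_{i'}$. Let $j^0$ be the convolution of their sum with $\nu$. By Eq. (7),

$$
\operatorname{div}j^0=m^0S .
$$

Define the continuous, compactly supported functions

$$
\alpha=\Big(\sum_k|j^{0,k}|_\pi^2\Big)^{1/2},\quad
\beta=\Big(\sum_k[\partial_k\pi]_\pi^2\Big)^{1/2},\quad
\zeta=\sum_k(j^{0,k})^\top\Gamma_\pi\partial_k\pi .
$$

The fields $j^0$ and $\nabla\pi$ are simultaneously nonzero only around the middle thirds of the segments. There, $j^0=\nu^\perp j_{ii'}\otimes t$ for a probability density $\nu^\perp$ on the cross section, and $\nabla\pi=(t\cdot\nabla\pi)\otimes t$. Consequently,

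$$
\int(2\alpha\beta+\zeta)=\sum_{i<i'}\Lambda(j_{ii'};\pi_i,\pi_{i'}).
$$

*Step 3: density in the channels.* For a positive function $\mu$,

$$
\mathcal A(\mu,\pi,j^0)=\int\big(\alpha^2/\mu+\mu\beta^2+\zeta\big).
$$

The choice $\mu=(\alpha+\eta')/(\beta+\eta')$ bounds the first two terms by $2\alpha\beta+\eta'(\alpha+\beta)$. Taking $\eta'$ small and smoothing, we obtain a smooth $\mu>0$, Gaussian outside a ball, with $\mathcal A(\mu,\pi,j^0)\le\sum\Lambda+\eta$.

Add nonnegative smooth bumps to $\mu$ in the auxiliary balls so that $\int\mu S=0$. This does not change the action. Each component of $\mu S$ is now bounded, compactly supported, and of mean zero. Integrating one coordinate at a time gives a bounded, compactly supported field $j^1$ with $\operatorname{div}j^1=\mu S$.

*Step 4: shrinking.* Put

$$
\tilde m=m^0+\epsilon^2\mu,\qquad \tilde j=j^0+\epsilon^2j^1,\qquad Z=\int\tilde m .
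$$

Then $\operatorname{div}\tilde j=\tilde mS$ and $Z\to1$. Define

$$
m(z)=\frac{\tilde m(z/\epsilon)}{Z\epsilon^{d}},\qquad j(z)=\frac{\tilde j(z/\epsilon)}{Z\epsilon^{d-1}},
$$

and replace $\pi(z)$ and $u(y,z)$ by $\pi(z/\epsilon)$ and $u(y,z/\epsilon)$. The balance $\operatorname{div}j=m\bar R^\top\pi$ holds exactly.

Set $U=-\log m$ and $b^k=\Pi^{-1}(j^k/m+\partial_k\pi)$. Let $v$ be the minimizer in Eq. (A1) with these averages. Then $p=m\pi$ solves Eq. (2). The strategy is admissible, since $U$ is smooth and quadratic outside a ball, and $v$ is bounded with compact support in $z$.

By Lemma 1 and a change of variables back to the unscaled fields,

$$
W_\theta=Z^{-1}\mathcal A(\mu+\epsilon^{-2}m^0,\pi,\tilde j)\le Z^{-1}\mathcal A(\mu,\pi,\tilde j)\longrightarrow\mathcal A(\mu,\pi,j^0).
$$

The inequality uses $\nabla\pi=0$ on the support of $m^0$. The remaining limits follow from $\tilde m\to m^0$ in $L^1$ and the compactness of the range of $\pi$ in $\Delta$. ∎

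## Appendix E: Details of the Application to the Energy Cost of Information

### 1. Two identities

First, every admissible strategy in an estimation problem satisfies

$$
\sum_x\int j_x\cdot\nabla\log\pi_x=\dot I . \tag{E1}
$$

To see this, use $\varphi=\log(\pi_x+\epsilon)$ in Eq. (A4) and sum over $x$. The left side converges by domination, since

$$
|j_x||\nabla\pi_x|/\pi_x\le m\big(|b_x||\nabla\pi_x|+|\nabla\pi_x|^2/\pi_x\big).
$$

The right side integrates the terms $\pi_xR_{xx'}\log[(\pi_x+\epsilon)/(\pi_{x'}+\epsilon)]$ against $m$. Their positive and negative parts increase as $\epsilon\downarrow0$, and the negative parts are bounded. Monotone convergence gives Eq. (E1).

Second, suppose that $C_\pi^{-1}\sigma=q^{-1}\Pi^{-1}\sigma$. Let $\langle\cdot,\cdot\rangle_\pi$ be the inner product of $|\cdot|_\pi$, and write $\tau=\tau(q)$ and $K=K(q)$. Then $[\sigma]_\pi=\tau|\sigma|_\pi$ and $a^\top\Gamma_\pi\sigma=(1+\tau^2)\langle a,\sigma\rangle_\pi$. Hence

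$$
\begin{aligned}
\mathcal Q_\pi(a,\sigma)&=K\,a^\top\Pi^{-1}\sigma+|a-\tau\sigma|_\pi^2,\\
L_\pi(a,\sigma)&=K\,a^\top\Pi^{-1}\sigma+2\tau\big(|a|_\pi|\sigma|_\pi-\langle a,\sigma\rangle_\pi\big).
\end{aligned} \tag{E2}
$$

Since $C_\pi\mathbf 1=\Pi\mathbf 1$, a maximizer $g$ in the definition of $\rho_\pi^2$ satisfies $C_\pi g=\rho_\pi^2\Pi g$. Thus Eq. (E2) applies to $\sigma=\Pi g$ with $q=\rho_\pi^2$. If $n=2$, or if the sensor is an erasure sensor, it applies to every $\sigma\in\mathbb R_0^n$.

### 2. Proof of Theorem 2

Let $K=K(\rho^2)$, which satisfies $\rho^2(K+\theta)^2=4K$. For $w=-\kappa K\log\pi$ and $g=\Pi^{-1}\sigma$, the left side of Eq. (9) is

$$
\kappa^2\big[(K+\theta)^2g^\top C_\pi g-4Kg^\top\Pi g\big].
$$

This is nonpositive because $\pi\cdot g=0$. By Eq. (B2), $L_\pi(a,\sigma)\ge Ka^\top\Pi^{-1}\sigma$. Lemma 1 and Eqs. (A2) and (E1) now give $W_\theta\ge K\dot I$.

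For sharpness, choose $\pi^\circ$ with $\rho_{\pi^\circ}$ close to $\rho$. Let $\sigma=\Pi^\circ g$ for a maximizer $g$ at $\pi^\circ$, and take the environment $R^\top\pi=\pi^\circ-\pi$. Put mass $1/2$ at each of $\pi^\circ-\epsilon\sigma$ and $\pi^\circ+\epsilon\sigma$, with flux $\epsilon\sigma/2$ from the first to the second. By Eq. (E2),

$$
\Lambda=\epsilon^2K(\rho_{\pi^\circ}^2)\,g^\top\Pi^\circ g+o(\epsilon^2),\qquad
\sum_im_ih(\pi_i)=\epsilon^2g^\top\Pi^\circ g+o(\epsilon^2).
$$

Lemma 3 with $d=1$ and $\phi=h$ completes the proof. ∎

### 3. Proof of Theorem 3

There is a map $w^0$ with

$$
dw^0=-\kappa K(\rho_\pi^2)\,d\log\pi,\qquad w^0(\pi^\circ)=0,
$$

because either $\Delta$ is an interval or $\rho_\pi$ is constant. By Eqs. (E2) and (B2), $w^0+c$ is a certificate for every constant vector $c$. Its Hamiltonian is

$$
H(\pi,w^0(\pi)+c)=\ell(\pi)+\kappa\Psi(\pi)+\gamma\,c\cdot(\pi^\circ-\pi).
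$$

Choosing $c$ from a supporting hyperplane of the convex envelope at $\pi^\circ$ proves the lower bound in Eq. (14).

Conversely, take any convex combination $\sum_im_i\pi_i=\pi^\circ$, with Bayes-optimal rules at the nodes. Send the flux $\gamma m_i(\pi^\circ-\pi_i)$ from node $i$ to a massless hub at $\pi^\circ$. Equation (7) holds. Each flux points along its segment, so the edge terms in Eq. (B3) vanish for $w^0$. The cost is therefore $\sum_im_i(\ell+\kappa\Psi)(\pi_i)$.

By Carathéodory's theorem, combinations of $n$ points approach the envelope. A star has a drawing in the plane, and a star with two leaves has one on the line. Lemma 3 gives the claims about $J_1^*$ and $J_2^*$. For the erasure sensor, $\Psi-Kh$ is affine and vanishes at $\pi^\circ$, so $J^*=J_{\rm info}$. ∎

### 4. Nearly efficient memories for the erasure sensor

This subsection is used for both Theorem 4 and Theorem 5. Put $r=j/m-\tau\nabla\pi$. Lemma 1 and Eqs. (E1) and (E2) give

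$$
J\ge\mathbb E\big[(\ell+\kappa Kh)(\pi)\big]+\kappa\,\mathbb E\sum_k|r^k|_\pi^2 . \tag{E3}
$$

Here $|r^k|_\pi\ge|r^k|$, since $C_\pi\preceq I$. For a network with Bayes-optimal rules, Eq. (B3) with $w=-\kappa K\log\pi$ gives

$$
\text{cost}=\sum_im_i(\ell+\kappa Kh)(\pi_i)+2\kappa\tau\sum_{i<i'}\int_0^1\big(|j_{ii'}|_\pi|\sigma|_\pi-\langle j_{ii'},\sigma\rangle_\pi\big)ds, \tag{E4}
$$

where $\sigma=\pi_{i'}-\pi_i$ and $\pi=\pi_i+s\sigma$ in each integral.

For a function $g$ on $X$, write $\hat g(z)=\pi(z)\cdot g$. Define $\mathcal E(\varphi,\varphi')=\tau\,\mathbb E[\nabla\varphi\cdot\nabla\varphi']$ and $\mathcal E(\varphi)=\mathcal E(\varphi,\varphi)$.

Consider a sequence of strategies with $\mathbb E|r|^2\to0$ and with $\tau$ bounded away from zero. Equation (A4) and the Cauchy–Schwarz inequality give

$$
\mathcal E(\varphi,\hat g)=-\mathbb E\big[\varphi\,\widehat{Rg}\big]+o(1)\,\mathcal E(\varphi)^{1/2}, \tag{E5}
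$$

uniformly over bounded test functions of finite energy. Taking $\varphi=\hat g$ shows that $\mathcal E(\hat g)$ stays bounded.

### 5. Proof of Theorem 4

*Choice of posteriors.* Consider the generators that have positive off-diagonal rates and are reversible for $\pi^\circ$. They form a nonempty open subset of the self-adjoint operators on $L^2(\pi^\circ)$ that annihilate constants. If $R$ commuted with all of them, it would be scalar on mean-zero functions and would have a single relaxation rate. Choose one, $A$, that does not commute with $R$.

For a small fixed $\epsilon>0$, put

$$
P=e^{\epsilon A},\qquad \tilde R=PRP^{-1}.
$$

Then $P$ is an invertible stochastic matrix with positive entries. The matrix $\tilde R$ is a generator with positive off-diagonal rates and stationary law $\pi^\circ$. Let $\pi_i$ be the rows of $P$, and let $m_i=\pi_i^\circ$. We have

$$
\sum_im_i\pi_i=\pi^\circ,\qquad R^\top\pi_i=\sum_{i'}\tilde R_{ii'}\pi_{i'} .
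$$

The matrix

$$
T:=\sum_im_i\pi_i(R^\top\pi_i)^\top=\Pi^\circ P^2R
$$

is not symmetric. Otherwise $R$ would commute with $P^2$, and hence with $A$.

*Choice of loss.* The function $h$ is convex and homogeneous of degree one on the positive cone. It is strictly convex on $\Delta$ and tends to infinity at the boundary of $\Delta$. Set $f(x,i)=-\partial h(\pi_i)/\partial\pi_x$. Then

$$
\phi(\pi):=h(\pi)-\max_i\pi\cdot\nabla h(\pi_i)
$$

is nonnegative and vanishes exactly at the points $\pi_i$. Since $\kappa K=1-q$,

$$
(\ell+\kappa Kh)(\pi)=q\sum_x\pi_x\min_if(x,i)+(1-q)\phi(\pi).
$$

Hence $J_{\rm info}$ is the value of the linear term at $\pi^\circ$, and Eq. (E3) becomes

$$
J-J_{\rm info}\ge(1-q)\Big(\mathbb E\phi(\pi)+K^{-1}\mathbb E\sum_k|r^k|_\pi^2\Big). \tag{E6}
$$

*Obstruction.* For each $q_0<1$, there is $\delta_0>0$ such that

$$
\mathbb E\phi(\pi)+\mathbb E|r|^2\ge\delta_0 \tag{E7}
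$$

for all admissible strategies, all dimensions, and all $q\le q_0$.

Suppose instead that both terms tend to zero along a sequence. The points $\pi_i$ are linearly independent and $\mathbb E\pi=\pi^\circ$, so the law of $\pi(z)$ converges to $\sum_im_i\delta_{\pi_i}$. Equation (E5) then gives $\mathcal E(\pi_x,\pi_{x'})\to-T_{xx'}$, which contradicts the symmetry of $\mathcal E$.

Equations (E6) and (E7), with Theorem 1, prove (a).

For a current-free strategy, $r^k\in\mathbb R_0^n$, and so $|r^k|_\pi^2\ge|r^k|^2/q$. Take $q_0=1/2$. Since $qK\le4$, every such strategy satisfies

$$
J\ge J_{\rm info}+\delta_0/8\qquad(q\le1/2). \tag{E8}
$$

*A circulating network.* On the nodes $(m_i,\pi_i)$, set

$$
j_{ii'}=\alpha\pi_{i'}-\beta\pi_i,\qquad \alpha=m_i\tilde R_{ii'},\quad\beta=m_{i'}\tilde R_{i'i}.
$$

Equation (7) holds because $(m_i)$ is stationary for $\tilde R$. At the point $\pi=\pi_i+s\sigma$ of the segment,

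$$
j_{ii'}=(\alpha-\beta)\pi+\big[(1-s)\alpha+s\beta\big]\sigma .
$$

The coefficient of $\sigma$ is positive. Also $|\pi|_\pi=1$ and $\langle\pi,\sigma\rangle_\pi=0$, because $C_\pi^{-1}\pi=\mathbf 1$. The integrand in Eq. (E4) is therefore at most $|\alpha-\beta||\sigma|_\pi=O(q^{-1/2})$.

Since $\kappa\le q$, we obtain $J^*\le J_{\rm info}+O(\sqrt q)$. Together with Eq. (E8), this proves (b). ∎

## Appendix F: Details of the Application to Memory Capacity

This appendix proves Theorem 5. Coordinates of $x$ are indexed by $\alpha$ and $\beta$.

### 1. Optimal network

The Bayes risk is $\ell=\frac{1-q}2\sum_\alpha(1-|\hat x_\alpha|)$. The log-sum inequality, applied to each coordinate, gives

$$
h(\pi)\ge\sum_\alpha\hat x_\alpha\operatorname{artanh}\hat x_\alpha ,
$$

with equality exactly when $\pi$ is a product measure.

The bracket in Eq. (15) is strictly convex, decreases at $0$, and diverges at $1$. It has a unique minimizer $s_*\in(0,1)$. Thus $\ell+\kappa Kh$ is minimized exactly at the $2^N$ posteriors

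$$
\pi^u_x=\prod_\alpha\frac{1+s_*u_\alpha x_\alpha}{2},\qquad u\in X .
$$

They satisfy $R^\top\pi^u=\frac12\sum_{u'}(\pi^{u'}-\pi^u)$, where $u'$ runs over the neighbors of $u$ in the cube. Give each node mass $2^{-N}$, and give each edge the flux $2^{-N-1}(\pi^{u'}-\pi^u)$. Equation (7) holds and the integrals in Eq. (E4) vanish. Together with Eq. (E3) and Theorem 1, this proves Eq. (15).

### 2. A nearly optimal memory changes one coordinate at a time

Suppose that a sequence of two-variable strategies has $J\to J_3^*$. By Eq. (E3), $\mathbb E|r|^2\to0$, and the distance from $\pi(z)$ to the set $\{\pi^u\}$ tends to zero in probability.

For $\alpha\ne\beta$, define the uniformly bounded functions

$$
\Theta_\alpha=\hat x_\alpha/s_*,\qquad \Theta_{\alpha\beta}=\widehat{x_\alpha x_\beta}/s_*^2,\qquad \varphi_\pm=|\Theta_\alpha\pm\Theta_\beta| .
$$

In probability,

$$
|\Theta_\alpha|\to1,\qquad |\Theta_{\alpha\beta}|\to1,\qquad \varphi_\pm-(1\pm\Theta_{\alpha\beta})\to0 .
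$$

Also $\mathbb E\Theta_{\alpha\beta}=0$, because $x$ is uniformly distributed.

Now $Rx_\alpha=-x_\alpha$ and $R(x_\alpha x_\beta)=-2x_\alpha x_\beta$. Equation (E5) therefore gives $\mathcal E(\Theta_\alpha)\to1$ and

$$
\mathcal E(\varphi_\pm)=\mathcal E(\Theta_\alpha\pm\Theta_\beta)\to2,\qquad
\mathcal E(\varphi_\pm,\Theta_{\alpha\beta})\to\pm2,\qquad
\mathcal E(\Theta_{\alpha\beta})\to2 .
$$

Hence $\mathcal E(\varphi_\pm\mp\Theta_{\alpha\beta})\to0$, and so $\mathcal E(\varphi_++\varphi_-)\to0$.

We have $\varphi_++\varphi_-=2\max(|\Theta_\alpha|,|\Theta_\beta|)$. Almost everywhere, the gradient of this maximum is one of $\pm\nabla\Theta_\alpha$ and $\pm\nabla\Theta_\beta$. Thus $\min(|\nabla\Theta_\alpha|,|\nabla\Theta_\beta|)\to0$ in $L^2(m)$, which implies $\mathbb E\big[|\nabla\Theta_\alpha||\nabla\Theta_\beta|\big]\to0$. With $\omega:=\sum_\alpha|\nabla\Theta_\alpha|$, we conclude that

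$$
\tau\,\mathbb E\omega^2\to N . \tag{F1}
$$

### 3. Contradiction in the plane

We use Theorem 2 of Jørgensen and Lang [18], which builds on Ref. [17].

> There is a universal constant $c_0$ with the following property. Let a geodesic metric space admit a continuous injection into $\mathbb R^2$. For every $s>0$, it has a cover by sets of diameter at most $c_0s$ such that every closed ball of radius $s$ meets at most three of them.

Truncate each $\Theta_\alpha$ to $[-1,1]$, cut it off at a large radius, and mollify. This gives smooth, compactly supported functions $\tilde\Theta_\alpha$ with values in $[-1,1]$. Put $\tilde\omega=\eta+\sum_\alpha|\nabla\tilde\Theta_\alpha|$ with $\eta>0$. By Eq. (F1), we can choose the approximations and $\eta$ along the sequence so that

$$
\mathbb E|\tilde\Theta_\alpha-\Theta_\alpha|^2\to0,\qquad \limsup\tau\,\mathbb E\tilde\omega^2\le N .
$$

Give the plane the length metric $\tilde\omega\,|dz|$. The function $\tilde\omega$ is continuous and lies between two positive constants, so this metric is geodesic and induces the usual topology. The map $\tilde\Theta$ is 1-Lipschitz from this space into $\mathbb R^N$ with the $\ell^1$ norm.

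Apply the covering theorem with $s=24$. For each member $B$ of the cover, choose a point $z_B\in B$. Define

$$
\chi_B(z)=\Big(1-\frac{\operatorname{dist}(z,B)}{12}\Big)_+,\qquad
\Xi_\alpha=\frac{\sum_B\chi_B\,\tilde\Theta_\alpha(z_B)}{\sum_B\chi_B}.
$$

The denominator is at least one. Locally at most three terms are nonzero, and $|\nabla\chi_B|\le\tilde\omega/12$. Therefore

$$
|\nabla\Xi_\alpha|\le\frac{\tilde\omega}{2},\qquad \sum_\alpha|\Xi_\alpha-\tilde\Theta_\alpha|\le24c_0+12 . \tag{F2}
$$

Use $\varphi=\Xi_\alpha$ and $g=x_\alpha/s_*$ in Eq. (E5), and sum over $\alpha$:

$$
\sum_\alpha\mathbb E[\Xi_\alpha\Theta_\alpha]=\sum_\alpha\mathcal E(\Xi_\alpha,\Theta_\alpha)+o(1).
$$

By Eq. (F2), the left side is at least $N-(24c_0+12)-o(1)$. The right side is at most $\frac\tau2\mathbb E[\tilde\omega\omega]+o(1)\le N/2+o(1)$.

Hence $N\le48c_0+24$. For larger $N$, no sequence of two-variable strategies approaches $J_3^*$. Since $J_2^*\ge J_3^*$ by Theorem 1, this proves Theorem 5 with $N_0=48c_0+24$. ∎

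## References

1. T. Tottori and T. J. Kobayashi, Theory for optimal estimation and control under resource limitations and its applications to biological information processing and decision-making, Phys. Rev. Research **7**, 043048 (2025); arXiv:2409.14003.
2. T. Tottori and T. J. Kobayashi, Resource limitations induce phase transitions in biological information processing, Phys. Rev. Research **7**, L042012 (2025).
3. T. Tottori and T. J. Kobayashi, Theoretical analysis of resource-induced phase transitions in estimation strategies, arXiv:2511.10184.
4. K. J. Åström, Optimal control of Markov processes with incomplete state information, J. Math. Anal. Appl. **10**, 174 (1965).
5. H. S. Witsenhausen, A counterexample in stochastic optimum control, SIAM J. Control **6**, 131 (1968).
6. N. Tishby, F. C. Pereira, and W. Bialek, The information bottleneck method, arXiv:physics/0004057.
7. A. C. Barato, D. Hartich, and U. Seifert, Efficiency of cellular information processing, New J. Phys. **16**, 103024 (2014).
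8. J. M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X **4**, 031015 (2014).
9. D. Hartich, A. C. Barato, and U. Seifert, Sensory capacity: An information theoretical measure of the performance of a sensor, Phys. Rev. E **93**, 022116 (2016).
10. S. Su, O. Pan, S. Xia, J. Chen, and C. Uchiyama, Theoretical bound of the efficiency of learning, arXiv:2209.08096.
11. S. W. Chen and D. T. Limmer, Entropy production bounds the accuracy of computation in Markov networks, arXiv:2608.23764.
12. M. Beckmann, A continuous model of transportation, Econometrica **20**, 643 (1952).
13. G. Bouchitté and G. Buttazzo, Characterization of optimal shapes and masses through Monge–Kantorovich equation, J. Eur. Math. Soc. **3**, 139 (2001).
14. Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, Ann. Sci. Éc. Norm. Supér. **20**, 599 (1987).
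15. M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Math. Models Methods Appl. Sci. **12**, 1153 (2002).
16. E. Kamenica and M. Gentzkow, Bayesian persuasion, Am. Econ. Rev. **101**, 2590 (2011).
17. K. Fujiwara and P. Papasoglu, Asymptotic dimension of planes and planar graphs, arXiv:2002.01630.
18. M. Jørgensen and U. Lang, Geodesic spaces of low Nagata dimension, arXiv:2004.10576.
19. J. Ding, J. R. Lee, and Y. Peres, Markov type and threshold embeddings, Geom. Funct. Anal. **23**, 1207 (2013).
20. U. Seifert, Stochastic thermodynamics, fluctuation theorems and molecular machines, Rep. Prog. Phys. **75**, 126001 (2012).
21. O. Kedem and S. R. Caplan, Degree of coupling and its relation to efficiency of energy conversion, Trans. Faraday Soc. **61**, 1897 (1965).
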